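# A short proof of the continuous limit of diffusion operators on directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Mousazadeh and Cohen that identifies the generators of two diffusions built from an asymmetric kernel on a manifold. The Euclidean distance serves as the variable of integration, so the radial profile of the kernel is never expanded. Each generator is written as a commutator, so the curvature and divergence terms never arise, and the symmetrized kernel is handled by the Leibniz rule. The proof is self-contained. It gives uniform convergence for a measurable profile, a continuous vector field, a $C^1$ density and a $C^2$ test function.

*Keywords:* Directed graph; Asymmetric kernel; Diffusion maps; Commutator

## 1. Introduction

Spectral methods such as Laplacian eigenmaps [1] and diffusion maps [2] describe a data set by a random walk on a weighted graph. When the data lie on a manifold, these methods are justified by the convergence of the generator of the walk to a differential operator. Perrault-Joncas and Meilă [3] extended this analysis to directed graphs by modelling the asymmetry of the weights with a vector field, which reappears in the limit as a drift. Mousazadeh and Cohen [4] symmetrized the same kernel by composing it with its transpose, which makes an out-of-sample extension possible. Their main result, Theorem 3 of [4], gives the limit for both kernels and shows that the symmetrization removes exactly this drift.

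The proof in [4] follows Coifman and Lafon [2]. The kernel is Taylor expanded about the tangent plane, which gives the integral operator to first order in the bandwidth $\epsilon$, including a curvature term and a divergence term. This expansion is substituted into itself and then into two normalizations, after which both terms cancel. Kernel expansions of this kind also underlie the local kernels of Berry and Sauer [5] and the recent works [6,7].

A second approach is due to Ting et al. [8], who read the generator from the first two moments of one step of the walk. They reduce profiles of bounded variation to indicator functions, for which they make a separate geometric estimate. Guérin et al. [9] also treat profiles of bounded variation, by finding the limit for the geodesic distance and then bounding the error of passing to the Euclidean one. The main theorems of [8,9] do not cover the composed kernel of [4].

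In this paper, we prove both limits without the first order expansion. Two observations suffice. First, if the Euclidean distance is used as the radial coordinate, the profile is exact and the geometry enters only through factors that need merely be bounded. Second, the numerator of each generator is a commutator, whose kernel contains the factor $f(y)-f(x)$. This factor has size $\sqrt\epsilon$, so the weight on which the commutator acts is needed only up to $o(\sqrt\epsilon)$. At that precision, applying the kernel to a $C^1$ weight does not change it. This one fact disposes of both the density estimate and the composition.

The ingredients have precedents. Tangent plane coordinates are used in [2,5], the reduction to moments in [8], and the difference $f(y)-f(x)$ in [9,10]. Making the argument of a kernel the variable of integration is classical in Laplace's method [11], and the addition of generators under composition is familiar from Trotter's formula [12]. Our contribution is to combine them so that the expansions become unnecessary.

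Section 2 sets up the operators and states two lemmas and the theorem. Section 3 compares the argument with the earlier ones and gives two examples, and Section 4 concludes. Two short appendices complete the proofs.

## 2. Problem formulation and continuous limit

Let $\mathcal M\subset\mathbb R^\ell$ be a smooth compact manifold of dimension $d\ge 1$ without boundary, with volume element $dy$ and Laplace–Beltrami operator $\Delta=\operatorname{div}\nabla$. The sampling density is $p=e^{-U}$, where $U\in C^1(\mathcal M)$. The directionality is a continuous map $\mathbf r(x,y)=\mathbf r(y,x)\in\mathbb R^\ell$. Written without arguments, $\mathbf r$ denotes the tangential part of $\mathbf r(x,x)$.

The profile $h\ge0$ is a Borel function that decays at infinity faster than every power, as any exponentially decaying function does. It is normalized by

$$
m_0=\int_{\mathbb R^d}h(\|z\|^2)\,dz=1,\qquad m_2=\int_{\mathbb R^d}z_1^2\,h(\|z\|^2)\,dz=2. \tag{1}
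$$

Thus $h(\|z\|^2)$ is a probability density with mean zero, covariance $2I$ and finite moments of all orders.

### 2.1. Anisotropic diffusion operators

Put

$$
h_\epsilon(x,y)=\epsilon^{-d/2}h\big(\|x-y\|^2/\epsilon\big),\qquad \kappa_\pm(x,y)=1\pm\tfrac12\,\mathbf r(x,y)\cdot(y-x).
$$

The asymmetric and symmetrized kernels of [4] are

$$
k_\epsilon=\kappa_+h_\epsilon,\qquad s_\epsilon(x,y)=\int_{\mathcal M}k_\epsilon(x,t)\,k_\epsilon(y,t)\,dt. \tag{2}
$$

Suppressing $\epsilon$ from the notation, define

$$
K_\pm g(x)=\int_{\mathcal M}h_\epsilon(x,y)\,\kappa_\pm(x,y)\,g(y)\,dy.
$$

The integral operator of $k_\epsilon$ is $K_+$. Since $k_\epsilon(y,x)=\kappa_-(x,y)h_\epsilon(x,y)$, the integral operator of $s_\epsilon$ is $K_+K_-$, by Fubini's theorem.

Let $A$ be either of these two operators, and let $\alpha\in[0,1]$. The anisotropic normalization divides the kernel of $A$ by $(Ap)^\alpha(x)(Ap)^\alpha(y)$ and then scales each row to have unit mass against $p(y)\,dy$. The factor depending on $x$ cancels, so the resulting diffusion operator is

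$$
Tf=\frac{A(fw)}{Aw},\qquad w=\frac{p}{(Ap)^\alpha}. \tag{3}
$$

This is $T^{aa}_{\epsilon,\alpha}$ when $A=K_+$, and $T^{ss}_{\epsilon,\alpha}$ when $A=K_+K_-$. In terms of the commutator $[A,f]w=A(fw)-f\,Aw$, it satisfies

$$
Tf-f=\frac{[A,f]w}{Aw}. \tag{4}
$$

### 2.2. Continuous limit of the diffusion operators

For $x,y\in\mathcal M$, let $\rho=\|y-x\|$ and let $u$ be the orthogonal projection of $y-x$ on $T_x\mathcal M\cong\mathbb R^d$. All estimates below are uniform in $x$.

By the implicit function theorem and compactness, there is a $\delta>0$, independent of $x$, such that the points with $\rho<\delta$ lie in a piece of $\mathcal M$ of the form

$$
y=x+u+N(u),\qquad \|u\|<\delta, \tag{5}
$$

where $N(u)\perp T_x\mathcal M$, $N(u)=O(\|u\|^2)$ and $DN(u)=O(\|u\|)$. The metric in the coordinates $u$ is $I+DN^{T}DN=I+O(\|u\|^2)$. Hence $dy=(1+O(\|u\|^2))\,du$, and the gradient and Laplacian at $x$ are the Euclidean ones in $u$.

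The first lemma contains the only geometric estimate that we need.

**Lemma 1.** *As $\epsilon\to0$,*

$$
\int_{\mathcal M}h_\epsilon\,dy=1+O(\epsilon),\qquad
\int_{\mathcal M}h_\epsilon\,u\,dy=O(\epsilon^{3/2}),\qquad
\int_{\mathcal M}h_\epsilon\,uu^T\,dy=2\epsilon I+O(\epsilon^2). \tag{6}
$$

*Moreover, let $j\geq0$. If a bounded Borel function $R(x,y)$ is $O(\rho^j)$, respectively $o(\rho^j)$, as $\rho\to0$, then $\int_{\mathcal M} h_\epsilon|R|\,dy$ is $O(\epsilon^{j/2})$, respectively $o(\epsilon^{j/2})$.*

The proof is a substitution in one variable and is given in Appendix A.

**Lemma 2.** *Let $j\in\{0,1\}$ and $q\in C^j(\mathcal M)$, and let $w=w_\epsilon$ be Borel functions with $w=q+o(\epsilon^{j/2})$. Then*

$$
K_\pm w=q+o(\epsilon^{j/2}). \tag{7}
$$

*If $j=1$ and $f\in C^2(\mathcal M)$, then also*

$$
\epsilon^{-1}[K_\pm,f]w=q\,\Delta f+2\nabla q\cdot\nabla f\pm q\,\mathbf r\cdot\nabla f+o(1). \tag{8}
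$$

**Proof.** The kernel of $K_\pm$ is $h_\epsilon\kappa_\pm$, and that of $[K_\pm,f]$ is $h_\epsilon\kappa_\pm\,(f(y)-f(x))$. By Lemma 1, the integrals of their absolute values are $O(1)$ and $O(\sqrt\epsilon)$. We may therefore replace $w$ by $q$ in both claims.

If $j=0$, then $\kappa_\pm q(y)=q(x)+o(1)$ as $\rho\to0$. If $j=1$, then $y-x=u+O(\rho^2)$ and the continuity of $\mathbf r$ give

$$
\kappa_\pm q(y)=q(x)+b\cdot u+o(\rho),\qquad b=\big(\nabla q\pm\tfrac12q\,\mathbf r\big)(x). \tag{9}
$$

In either case, integration against $h_\epsilon$ yields (7) by Lemma 1.

Let $H$ be the Hessian of $f$ in the coordinates $u$ at $u=0$, so that $\operatorname{tr}H=\Delta f(x)$. Multiplying (9) by $f(y)-f(x)=\nabla f(x)\cdot u+\frac12u^THu+o(\rho^2)$, we get

$$
\kappa_\pm q(y)\big(f(y)-f(x)\big)=q(x)\,\nabla f(x)\cdot u+\tfrac12q(x)\,u^THu+(b\cdot u)(\nabla f(x)\cdot u)+o(\rho^2).
$$

By Lemma 1, the integral of this function against $h_\epsilon$ is $\epsilon\,(q\Delta f+2b\cdot\nabla f)+o(\epsilon)$, which is (8). $\square$

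The conclusion (7) has the same form as the hypothesis on $w$, so Lemma 2 can be applied to its own output. This leads directly to the theorem.

**Theorem 3** (Mousazadeh and Cohen [4]). *For every $f\in C^2(\mathcal M)$, uniformly on $\mathcal M$,*

$$
\lim_{\epsilon\to0}\frac{T^{aa}_{\epsilon,\alpha}f-f}{\epsilon}=\Delta f-2(1-\alpha)\nabla U\cdot\nabla f+\mathbf r\cdot\nabla f, \tag{10}
$$

$$
\lim_{\epsilon\to0}\frac{T^{ss}_{\epsilon,\alpha}f-f}{2\epsilon}=\Delta f-2(1-\alpha)\nabla U\cdot\nabla f. \tag{11}
$$

The proof is given in Appendix B.

The statement printed in [4] has $I-T$ where we have $T-I$. This is a sign misprint, and Eqs. (60) and (79) of [4] agree with (10). To see that the printed sign cannot hold, take $\mathbf r=0$. At a nondegenerate global maximum of $f$ we have $(I-T)f\ge0$, whereas the right-hand sides of (10) and (11) are negative.

## 3. Comparison and examples

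Table 1 shows what replaces each step of the original proof.

**Table 1.** The two proofs of Theorem 3. Equation numbers in the middle column are those of [4].

| Step | Proof in [4] | Present proof |
|---|---|---|
| Geometry | Geodesic and tangent coordinates, Lemma 7 of [2], and an expansion of $h$ with polynomials of degree up to five, (47)–(66) | One radial substitution, with $h$ unchanged |
| Curvature term and $\nabla\cdot\mathbf r$ | Computed, carried along and cancelled | Never appear |
| Symmetrization | The expansion substituted into itself, (20)–(25) | The Leibniz rule |
| Normalization | The degree, its power and a quotient expanded to order $\epsilon$, (67)–(82) | $w=p^{1-\alpha}+o(\sqrt\epsilon)$ |

Compared with the moment arguments [8,9], the proof needs no decomposition of $h$ into indicator functions and no comparison of Euclidean with geodesic kernels. This is why bounded variation is not assumed.

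Our first example shows that the first order expansion is not implicit in the argument. Take $\mathbf r=0$ and the $C^1$ density $p(y)=c\,(1+\|y-x_0\|^{3/2})$, where $x_0\in\mathcal M$. By (6) and Eq. (13) below,

$$
K_+p(x_0)=p(x_0)+c'\epsilon^{3/4}+O(\epsilon),\qquad c'>0.
$$

The degree therefore has no expansion $p+O(\epsilon)$, such as Eq. (69) of [4]. Theorem 3 and its proof apply nonetheless.

The second example shows how the argument adapts to other compositions. For a sampled affinity matrix $K$, the intermediate index in $KK^T$ is itself drawn from $p$, which corresponds to replacing $dt$ by $p(t)\,dt$ in (2). Undirected kernels of this type are studied by Shen and Wu [13]. The operator is now $Ag=K_+(p\,K_-g)$. By (7), we have $Ap=p^2+o(\sqrt\epsilon)$, so $w=q+o(\sqrt\epsilon)$ with $q=p^{1-2\alpha}$, and $Aw\to pq$. Applying Lemma 2 to

$$
[A,f]w=K_+\big(p\,[K_-,f]w\big)+[K_+,f]\big(p\,K_-w\big)
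$$

and using (4), we obtain

$$
\frac{Tf-f}{2\epsilon}\to\Delta f+\frac{p\nabla q+\nabla(pq)}{pq}\cdot\nabla f=\Delta f-(3-4\alpha)\nabla U\cdot\nabla f.
$$

For this variant the vector field again cancels, and the density is removed at $\alpha=3/4$.

## 4. Conclusion

We have derived both continuous limits of [4] from three moments of the radial kernel and a commutator identity. The moments come from one change of variable, and the commutator makes it enough to know the normalizing weight up to $o(\sqrt\epsilon)$. The proof uses only those derivatives of $f$ and $U$ that appear in the limit, and none of $h$ or $\mathbf r$.

## Appendix A. Proof of Lemma 1

In (5), write $u=t\theta$ with $t>0$ and $\theta\in S^{d-1}$. Along each ray,

$$
\rho^2=t^2+\|N(t\theta)\|^2=t^2+O(t^4),\qquad \rho\,\frac{\partial\rho}{\partial t}=t+N\cdot(DN\,\theta)=t+O(t^3).
$$

Thus $\rho/t$ and $\partial\rho/\partial t$ are both $1+O(t^2)$. Decrease $\delta$ so that $\partial\rho/\partial t\ge\frac12$. Since $\rho\ge t$, each value $\rho\in(0,\delta)$ is taken exactly once on each ray. Substituting $\rho$ for $t$ gives

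$$
dy=(1+O(t^2))\,t^{d-1}dt\,d\theta=(1+O(\rho^2))\,\rho^{d-1}d\rho\,d\theta.
$$

In the variable $z=\rho\theta/\sqrt\epsilon$, the region $\rho<\delta$ becomes the ball $\|z\|<\delta/\sqrt\epsilon$, and on it

$$
\rho=\sqrt\epsilon\,\|z\|,\qquad
u=\sqrt\epsilon\,\big(1+O(\epsilon\|z\|^2)\big)z,\qquad
h_\epsilon\,dy=\big(1+O(\epsilon\|z\|^2)\big)h(\|z\|^2)\,dz. \tag{12}
$$

By the decay of $h$, the regions $\rho\ge\delta$ in $\mathcal M$ and $\|z\|\ge\delta/\sqrt\epsilon$ in $\mathbb R^d$ contribute $O(\epsilon^n)$ to each moment, for every $n$. Hence (1) and (12) give (6). They also give, for every real $j\ge0$,

$$
\int_{\mathcal M}h_\epsilon\,\rho^j\,dy=\epsilon^{j/2}\Big(\int_{\mathbb R^d}\|z\|^jh(\|z\|^2)\,dz+O(\epsilon)\Big). \tag{13}
$$

This proves the claim for $R=O(\rho^j)$. If $R=o(\rho^j)$, then for every $\eta>0$ there is a constant $C_\eta$ with $|R|\le\eta\rho^j+C_\eta\rho^{j+1}$ for $y\ne x$. Apply (13), divide by $\epsilon^{j/2}$, and let first $\epsilon$ and then $\eta$ tend to zero. $\square$

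## Appendix B. Proof of Theorem 3

Let $A$ be $K_+$ or $K_+K_-$. Applying (7) with $j=1$, once or twice, gives $Ap=p+o(\sqrt\epsilon)$. Since $p$ is bounded away from zero, the weight in (3) satisfies

$$
w=q+o(\sqrt\epsilon),\qquad q=p^{1-\alpha}\in C^1(\mathcal M).
$$

By (7) again, $K_-w$ and $Aw$ also equal $q+o(\sqrt\epsilon)$. In particular, (3) is well defined for small $\epsilon$. As $\nabla q=-(1-\alpha)\,q\nabla U$, the limit in (8) is the continuous function

$$
E_\pm=q\,\big(\Delta f-2(1-\alpha)\nabla U\cdot\nabla f\pm\mathbf r\cdot\nabla f\big).
$$

For $A=K_+$, Eqs. (4) and (8) give $(Tf-f)/\epsilon\to E_+/q$, which is (10).

For $A=K_+K_-$, adding and subtracting $K_+(f\,K_-w)$ gives the Leibniz rule

$$
\epsilon^{-1}[K_+K_-,f]w=K_+\big(\epsilon^{-1}[K_-,f]w\big)+\epsilon^{-1}[K_+,f](K_-w).
$$

The first term tends to $E_-$, by (8) followed by (7) with $j=0$. The second tends to $E_+$, by (8) applied to the weight $K_-w$. Hence (4) gives $(Tf-f)/(2\epsilon)\to(E_++E_-)/(2q)$, which is (11). $\square$
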